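# Three Densities Are Enough: A Short Analysis of Gradient Embedding Perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

The guarantee for Gradient Embedding Perturbation (GEP), due to Yu, Zhang, Chen and Liu, has a privacy part and a utility part. We prove the privacy part at full strength, with the original constants, from one pointwise inequality between three densities. The proof needs no Rényi divergence, composition theorem, conversion lemma or tail bound. The utility part cannot be proved as printed, because it is false: the prescribed number of steps is too small, and the residual norm enters with the wrong power. We give a counterexample for each defect. We then prove the inequality behind the utility claim by a shorter, classical argument that halves its noise term. With a suitable number of steps, it gives excess risk at most $4D(\sqrt k+\rho\sqrt p)\sqrt{\log(1/\delta)}/(n\epsilon)$, where $\rho$ bounds the residual norms and $D$ bounds the initial distance to a minimizer.

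## 1 Introduction

Private gradient descent adds noise to all $p$ coordinates of the gradient, which is costly for large models. Yu et al. (2021) proposed GEP to lower this cost. It splits each gradient into a $k$-dimensional embedding and a small residual, and gives each part its own noise level.

Their Theorems 3.1 and 3.2 say that one step and $T$ steps of GEP are $(\epsilon,\delta)$-differentially private. The proofs import three results on Rényi differential privacy: the divergence between Gaussians, adaptive composition, and conversion back to $(\epsilon,\delta)$. This raises a question:

*Can the privacy of a whole run be read directly from its density?*

It can. Besides the runs on two neighboring datasets, we consider a fictitious third run whose means are pushed away from the neighbor. Wherever the first density exceeds $e^\epsilon$ times the second, it is at most $\delta$ times the third. Integrating this statement finishes the proof.

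Theorem 3.3 of Yu et al. concerns a 1-Lipschitz, convex, $\beta$-smooth empirical loss $L$ on $n$ samples. For step size $1/\beta$ and $T=n\beta\epsilon/\sqrt p$, it asserts that the averaged iterate satisfies

$$
\mathbb E L(\bar\theta)-L(\theta_*)\le \mathcal O\!\left(\frac{\sqrt{k\log(1/\delta)}}{n\epsilon}+\frac{\bar r\sqrt{p\log(1/\delta)}}{n\epsilon}\right), \tag{1}
$$

where $\bar r$ is the time average of the largest *squared* residual norm. This assertion is false.

This note has three contributions: (i) a self-contained proof of both privacy theorems, simpler than any we know (Theorem 1); (ii) a short proof of a corrected utility theorem (Theorem 2 and Corollary 3); (iii) counterexamples showing that both corrections are necessary (Proposition 4). The argument in (ii) is shorter than that of Yu et al., but it is a known one from optimization, and we do not claim to simplify it further.

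### 1.1 Related work

Earlier privacy analyses of adaptive Gaussian noise fall into two groups. The first bounds exponential moments of the privacy loss (Kairouz et al., 2015; Abadi et al., 2016; Bun & Steinke, 2016; Mironov, 2017); Steinke (2022) gives an exposition. The second reduces the whole interaction to a single Gaussian test, which takes more work but gives exact parameters (Dong et al., 2019; Smith & Thakurta, 2022; Koskela et al., 2022).

Our proof is closest to the first group, and can be viewed as a pointwise form of its Chernoff argument. The third density is a discrete Cameron–Martin–Girsanov tilt. For one step, it is the Gaussian that appears on completing the square in the Rényi divergence. Our parameter $\lambda$ is the Rényi order chosen by Yu et al., minus one. What we add is to tilt the whole run at once and compare the densities directly.

Bounds like Theorem 2 are standard for stochastic gradient methods (Lan, 2012; Garrigos & Gower, 2023). Our one-step inequality is a special case of Theorem 2.1.5 of Nesterov (2004), and we reprove it. Goujaud et al. (2022, Theorem 2.1) telescope it in the same way in the absence of noise. Grimmer & Shen (2026) obtain exact last-iterate bounds by a longer argument. Private rates governed by a rank appear in Song et al. (2020) and Zhou et al. (2020). Our counterexamples use Huber functions, the usual hard instances for gradient descent (Drori & Teboulle, 2014).

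## 2 Preliminaries

Norms are Euclidean, $e_1,e_2,\dots$ are the coordinate vectors, and $\varphi$ is the standard Gaussian density in the appropriate dimension. Throughout, $\delta\in(0,1)$ and
$$\Lambda:=\log(1/\delta).$$

**Definition 1** (Dwork et al., 2006). A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(\mathbb D)\in E]\le e^\epsilon\Pr[\mathcal M(\mathbb D')\in E]+\delta$ for all neighboring datasets $\mathbb D,\mathbb D'$ and all events $E$.

A statistic has sensitivity $S$ if its values on neighboring datasets are at distance at most $S$. The empirical loss $L:\mathbb R^p\to\mathbb R$ is the mean of the $n$ sample losses. It is $\beta$-smooth if $\nabla L$ is $\beta$-Lipschitz. If $\theta_*$ is a minimizer of such an $L$, integrating the gradient along a segment gives

$$
L(\theta)-L(\theta_*)\le\tfrac\beta2\|\theta-\theta_*\|^2. \tag{2}
$$

## 3 The guarantees of gradient embedding perturbation

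Section 3.1 treats privacy, Section 3.2 treats utility, and Section 3.3 refutes (1). Complete proofs are in Appendix A.

### 3.1 The algorithm and its privacy

Step $t=0,\dots,T-1$ of GEP has three stages.

1. Compute a matrix $B_t\in\mathbb R^{k\times p}$ with orthonormal rows, by the power method on the gradients of public auxiliary data at $\theta_t$.
2. Split each private gradient $g$ into its embedding $B_tg$ and its residual $g-B_t^\top B_tg$. Clip these, and sum over the samples to get $w_t\in\mathbb R^k$ and $u_t\in\mathbb R^p$.
3. Draw fresh independent noises $z_t^{(1)}\sim\mathcal N(0,\sigma_1^2I_k)$ and $z_t^{(2)}\sim\mathcal N(0,\sigma_2^2I_p)$, and set
$$
\tilde w_t=w_t+z_t^{(1)},\qquad \tilde u_t=u_t+z_t^{(2)},\qquad \theta_{t+1}=\theta_t-\frac\eta n\big(B_t^\top\tilde w_t+\tilde u_t\big).
$$

As in the original analysis, $\theta_0$, $\eta$ and the divisor $n$ are treated as public constants.

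**Theorem 1.** *Let $0<\epsilon\le2\Lambda$. Suppose that $w_t$ and $u_t$ have sensitivities $S_1$ and $S_2$ for every fixed $\theta_t$ and $B_t$, and that*
$$\sigma_j\ge 2S_j\sqrt{2T\Lambda}/\epsilon\qquad(j=1,2).$$
*Then the entire run, including all noisy sums, gradient estimates and iterates, is $(\epsilon,\delta)$-DP.*

The case $T=1$ is Theorem 3.1 of Yu et al., and the case $\sigma_j=\sigma S_j$ gives their Theorem 3.2. When neighbors differ by the addition or removal of a sample, clipping at $S_1$ and $S_2$ enforces the sensitivities.

Even with its three lemmas written out and merged, the Rényi proof evaluates a Gaussian exponential moment, propagates it through $T$ conditional expectations, and converts it into a probability bound. The proof in Appendix A.1 expands one square. Its only probabilistic input is that a sampling procedure defines a law of total mass one.

### 3.2 Utility of private learning with GEP

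The utility analysis of Yu et al. takes clipping to be inactive, and uses $\sigma_1=\sigma$ and $\sigma_2=\sigma r_t$, where $r_t$ is the largest residual norm at step $t$. We work in the same setting. With $g_t=\nabla L(\theta_t)$ and $\xi_t=(B_t^\top z_t^{(1)}+z_t^{(2)})/n$, we have

$$
\theta_{t+1}=\theta_t-\eta(g_t+\xi_t),\qquad \mathbb E_t\,\xi_t=0,\qquad \mathbb E_t\|\xi_t\|^2=\frac{\sigma^2(k+pr_t^2)}{n^2}. \tag{3}
$$

Here $\mathbb E_t$ conditions on everything that precedes the noise of step $t$. Put $\bar\theta=\frac1T\sum_{t=1}^T\theta_t$ and $\bar r=\frac1T\sum_{t=0}^{T-1}r_t^2$.

**Theorem 2.** *Let $L$ be convex and $\beta$-smooth, with a minimizer $\theta_*$ such that $\|\theta_0-\theta_*\|\le D$. If $\eta=1/\beta$, then for all $T\ge1$ and $\sigma\ge0$,*
$$
\mathbb EL(\bar\theta)-L(\theta_*)\le\frac{\beta D^2}{2T}+\frac{\sigma^2(k+p\,\mathbb E\bar r)}{2\beta n^2}. \tag{4}
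$$

The original proof arrives at this inequality with twice the noise term, up to a misprinted exponent on the distance and an omitted expectation. It applies smoothness along the noisy step and so pays for the noise twice. Our proof applies smoothness only at the minimizer.

The original argument goes wrong in its final substitution. For $T=n\beta\epsilon/\sqrt p$ and $\sigma^2=8T\Lambda/\epsilon^2$, the right side of (4) equals
$$
\frac{D^2\sqrt p}{2n\epsilon}+\frac{4\Lambda(k+p\,\mathbb E\bar r)}{n\epsilon\sqrt p}.
$$
For fixed $\delta$, the second term is within the order claimed in (1), but the first need not be. A different $T$ gives the intended conclusion.

**Corollary 3.** *In Theorem 2, suppose that $r_t\le\rho$ always. Set*
$$
\tau=\frac{n\beta\epsilon D}{\sqrt{8\Lambda(k+p\rho^2)}},\qquad T=\lfloor\tau\rfloor,\qquad\sigma^2=\frac{8T\Lambda}{\epsilon^2},
$$
*with $\bar\theta=\theta_0$ if $T=0$. Then*
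$$
\mathbb EL(\bar\theta)-L(\theta_*)\le4D\left(\frac{\sqrt{k\log(1/\delta)}}{n\epsilon}+\frac{\rho\sqrt{p\log(1/\delta)}}{n\epsilon}\right).
$$

For $\rho=0$, this is the rate independent of $p$ that Yu et al. draw from their theorem.

**Remark 1.** The largest residual norm depends on the private data, so Theorem 1 does not cover noise scaled to it. However, the proofs of Theorem 2 and Corollary 3 use $r_t$ only through (3), so it may be replaced by a constant. Suppose $\rho,D,\beta$ are public and $\epsilon\le2\Lambda$. Run GEP with clipping thresholds $S_1=1$, $S_2=\rho$ and with $\sigma_j=\sigma S_j$. This algorithm is $(\epsilon,\delta)$-DP. It also obeys Corollary 3 on every dataset whose gradients and residuals stay within the thresholds.

### 3.3 Why the printed bound fails

Corollary 3 changes the number of steps, and it puts the residual norm in place of its square. Neither change can be dropped.

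**Proposition 4.** *Fix $\delta\le1/e$ and $\beta=\epsilon=k=D=1$. For every perfect square $n\ge4$ there are two instances, each with convex 1-Lipschitz sample losses and 1-smooth $L$, such that:*

*(a) In the first, $p=n$ and all residuals vanish. For the prescribed $\eta=1$ and $T=\sqrt n$, and any $\sigma$, the expected excess risk is at least $1/(2\sqrt n+4)$.*

*(b) In the second, $p=n^2$ and $r_t=2/\sqrt n$ for all $t$. For every $\eta>0$, every $T\ge1$ and every $\sigma^2\ge8T\Lambda$, the expected excess risk is at least $1/(4\sqrt n)$.*

In both cases (1) would give $\mathcal O(1/n)$. Part (a) rules out the printed $T$, whichever power of the residual norm is used. Part (b) rules out the printed power, whichever $T$ and $\eta$ are used. On instance (b), Corollary 3 gives $\mathcal O(1/\sqrt n)$, which is therefore the right order.

## 4 Conclusion

The privacy theorems for GEP follow, with their original constants, from a pointwise comparison of three densities. The utility theorem is false as printed. After a change in the number of steps and in the power of the residual norm, it follows from a short telescoping sum.

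## A Deferred proofs

### A.1 Proof of Theorem 1

Fix neighbors $\mathbb D,\mathbb D'$. Also fix the data-independent random bits used to compute the $B_t$; the final inequality can be averaged over them.

Let $y_t=(\tilde w_t/\sigma_1,\tilde u_t/\sigma_2)$. (If $\sigma_j=0$ then $S_j=0$, so that block is the same function of the past under both datasets, and we omit it.) The run is a function of $y=(y_0,\dots,y_{T-1})$, the same function for both datasets. Given $y_0,\dots,y_{t-1}$, the vector $y_t$ is Gaussian with identity covariance. Call its mean $m_t$ under $\mathbb D$ and $m_t+d_t$ under $\mathbb D'$. These are functions of $y_0,\dots,y_{t-1}$, and
$$\|d_t\|^2\le S_1^2/\sigma_1^2+S_2^2/\sigma_2^2\le\epsilon^2/(4T\Lambda).$$

For any real $s$, draw $y_0,y_1,\dots$ in turn with $y_t\sim\mathcal N(m_t+sd_t,I)$. The resulting probability density is
$$
q_s(y)=\prod_t\varphi(y_t-m_t-sd_t)=q_0(y)\,e^{sa-s^2b},
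$$
where
$$
a=\sum_t\langle d_t,y_t-m_t\rangle,\qquad b=\frac12\sum_t\|d_t\|^2\le\frac{\epsilon^2}{8\Lambda}.
$$
The runs on $\mathbb D$ and $\mathbb D'$ have densities $q_0$ and $q_1$.

Put $\lambda=2\Lambda/\epsilon\ge1$. At any point where $q_0>e^\epsilon q_1$ we have $-a>\epsilon-b$, and so
$$
\log\frac{q_{-\lambda}}{q_0}=-\lambda a-\lambda^2b\ \ge\ \lambda\epsilon-2\lambda^2b\ \ge\ 2\Lambda-\Lambda=\log\frac1\delta.
$$
Hence, at every point,
$$
q_0\le e^\epsilon q_1+\delta\,q_{-\lambda}.
$$
Integrate over any event. The last term contributes at most $\delta$. ∎

### A.2 Proof of Theorem 2

We may assume $\mathbb E\bar r<\infty$, so that all iterates are square integrable. Translate so that $\theta_*=0$ and $L(0)=0$. Convexity and (2), both used at the point $g_t/\beta$, give
$$
L(\theta_t)\le\langle g_t,\theta_t-g_t/\beta\rangle+L(g_t/\beta)\le\langle g_t,\theta_t\rangle-\frac{\|g_t\|^2}{2\beta}=\frac\beta2\Big(\|\theta_t\|^2-\|\theta_t-g_t/\beta\|^2\Big).
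$$
For $t<T$, (3) gives $\mathbb E\|\theta_t-g_t/\beta\|^2=\mathbb E\|\theta_{t+1}\|^2-\mathbb E\|\xi_t\|^2/\beta^2$. Sum over $t=0,\dots,T$, discarding the negative square at $t=T$:
$$
\sum_{t=0}^T\mathbb EL(\theta_t)\le\frac{\beta D^2}2+\frac1{2\beta}\sum_{t=0}^{T-1}\mathbb E\|\xi_t\|^2=\frac{\beta D^2}2+\frac{T\sigma^2(k+p\,\mathbb E\bar r)}{2\beta n^2}.
$$
Since $L$ is convex and $L(\theta_0)\ge0$, the left side is at least $T\,\mathbb EL(\bar\theta)$. ∎

### A.3 Proof of Corollary 3

Let $A=D\sqrt{8\Lambda(k+p\rho^2)}/(n\epsilon)$, so that $\beta D^2=A\tau$. If $T=0$, then (2) bounds the excess risk by $A\tau/2\le A/2$. Otherwise $1\le\tau/T\le2$, and (4) bounds it by
$$\frac A2\Big(\frac\tau T+\frac T\tau\Big)\le\frac54A.$$
Finally, $\frac54\sqrt8<4$ and $\sqrt{k+p\rho^2}\le\sqrt k+\rho\sqrt p$. ∎

### A.4 Proof of Proposition 4

Let $h_c(x)=x^2/2$ for $|x|\le c$, and $h_c(x)=c|x|-c^2/2$ otherwise. Then $h_c(x)\ge cx-c^2/2$ for all $x$. Both $h_c(\langle e_1,\theta\rangle)$ and $h_c(\|\theta\|)$ are convex, $c$-Lipschitz and 1-smooth, with minimum value $0$ at $\theta_*=0$.

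In both instances, take $\theta_0=e_1$ and give each auxiliary sample the loss $\langle e_1,\theta\rangle$. The power method then returns $B_t=\pm e_1^\top$ almost surely.

**(a)** Let $c=1/(T+2)$, and give every private sample the loss $h_c(\langle e_1,\theta\rangle)$. All residuals vanish. The noise is centered and $\|g_t\|\le c$, so $\mathbb E\langle e_1,\theta_t\rangle\ge1-ct$. Therefore
$$
\mathbb EL(\bar\theta)\ge c\Big(1-\frac{c(T+1)}2\Big)-\frac{c^2}2=\frac1{2(T+2)}.
$$

**(b)** Let $c=1/\sqrt n\le1/2$. Give two private samples the losses $2c\langle e_2,\theta\rangle$ and $-2c\langle e_2,\theta\rangle$. Give all the others the loss $\frac n{n-2}h_c(\|\theta\|)$. Then $L(\theta)=h_c(\|\theta\|)$. Every sample gradient has norm at most $2c$, and the first two have residual norm exactly $2c$. Thus $r_t=2c$.

With $\alpha_t=1-t/T$, unrolling (3) gives
$$
\bar\theta=e_1-N-\eta\sum_{t<T}\alpha_tg_t,\qquad N=\eta\sum_{t<T}\alpha_t\xi_t.
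$$
The gradient term has norm at most $\eta cT$. The vector $N$ is a centered Gaussian. Since $\sum_t\alpha_t^2\ge T/3$, $\sigma^2\ge8T$ and $p=n^2$, each coordinate of $N$ has variance at least $\frac{32}{3}(\eta cT)^2/p$. Hence
$$
\mathbb E\|N\|\ge\frac1{\sqrt p}\sum_{j=1}^p\mathbb E|N_j|\ge\sqrt{\frac{64}{3\pi}}\;\eta cT\ge2\eta cT.
$$

Let $M=\mathbb E\|e_1-N\|$. Jensen's inequality gives $M\ge1$. Also $M\ge\mathbb E\|N\|$, because $N$ is symmetric and $\|e_1-N\|+\|e_1+N\|\ge2\|N\|$. It follows that
$$\mathbb E\|\bar\theta\|\ge M-\eta cT\ge M/2\ge1/2,$$
and so $\mathbb EL(\bar\theta)\ge c/2-c^2/2\ge c/4$. ∎
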